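# Distributional Advice without Independence: A Sharp Threshold for Learning to Stop

Claude

*Autonomous unpublished manuscript*

## Abstract

Diakonikolas, Kontonis, Tzamos, Vakilian and Zarifis showed that, for $n$ independent log-concave values, polynomially many samples yield a stopping rule within a factor $1+\varepsilon$ of the best rule that knows the distribution. We ask what survives when the values are only *jointly* log-concave.

The answer is a sharp threshold. Let $\rho$ be the worst ratio between the prophet and the fully informed gambler on jointly log-concave inputs. For every $\alpha>\rho$, a number of samples independent of $n$ suffices to come within a factor $\alpha$ of the informed gambler. For every $\alpha<\rho$, this takes $e^{\Omega(n)}$ samples. Thus, with subexponentially many samples, the informed gambler is exactly as hard to compete with as the prophet. We also prove that $\pi^2/6\le\rho\le3$.

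## 1. Introduction

In the model of *distributional advice* (Diakonikolas et al., 2021), an online algorithm is built from past instances and compared with the best online algorithm that knows their distribution. Rare large values can hide from any finite sample, so some assumption is needed. For the prophet inequality problem, Diakonikolas et al. make two: each value is log-concave, and the values are independent.

Log-concavity is also a natural assumption on the whole input vector, and in that form it permits strong dependence. It covers correlated Gaussians conditioned to be non-negative, values driven by common log-concave factors, and values that share a budget. In this paper we determine which guarantees can be learned under this assumption alone.

### 1.1. Problem Statement

Let $\mathcal C_n$ be the class of distributions on $[0,\infty)^n$ with a log-concave density. A gambler sees the coordinates of $X\sim D$ in order and may accept one of them, at the moment it appears. A *strategy* $\mathcal A$ may use the whole history and private randomness. Its expected reward is $\mathrm{gain}(\mathcal A;D)$. Write $M(x)=\max_i x_i$ and

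$$\mathrm{OPT}_D=\max_{\mathcal A}\mathrm{gain}(\mathcal A;D),\qquad \mathrm{MAX}_D=\mathbf E[M(X)].$$

**Consistency.** A strategy is $\alpha$-*consistent* if $\mathrm{OPT}_D\le\alpha\,\mathrm{gain}(\mathcal A;D)$. A *sample* is an independent copy of the vector $X$. Let $s_n(\alpha)$ be the least number of samples from which a learner outputs, for every $D\in\mathcal C_n$, an $\alpha$-consistent strategy with probability at least $2/3$. Our question is the following.

> *Without independence, for which $\alpha$ is $s_n(\alpha)$ polynomial in $n$?*

### 1.2. Our Results

The answer is given by a constant whose definition involves no learning.

**Definition 1.1** (Prophet Constant). $\rho=\sup_n\sup_{D\in\mathcal C_n}\mathrm{MAX}_D/\mathrm{OPT}_D$.

**Above the Threshold.** Boundedly many samples approach the best worst-case ratio that full knowledge achieves against the prophet.

**Result 1.** *For every $\alpha>\rho$, we have $\sup_n s_n(\alpha)<\infty$. The learned strategy even gains $\mathrm{MAX}_D/\alpha$, and it is computed in time $O_\alpha(n)$ (see Theorem 3.1).*

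The learner watches only the positions at which a few samples attained their maxima. We show that the values at these positions, suitably shifted, forecast rewards that are still available. The forecasts form a log-concave instance of bounded length with almost the same prophet value, and we apply the definition of $\rho$ to that instance.

**Below the Threshold.** No better ratio can be learned efficiently, even against the weaker benchmark $\mathrm{OPT}_D$.

**Result 2.** *For every $\alpha<\rho$, there is $c_\alpha>0$ such that $s_n(\alpha)\ge e^{c_\alpha n}$ for all large $n$ (see Theorem 4.1).*

The proof hides the future of an instance in a prefix of nearly worthless values, while preserving log-concavity. The informed gambler decodes the prefix and becomes a prophet. To the learner, the prefix looks like independent noise.

**Locating the Threshold.**

**Result 3.** *$\pi^2/6\le\rho\le3$ (see Theorem 2.1).*

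*Table 1. Samples needed for $\alpha$-consistency, for fixed $\alpha$.*

| | $1<\alpha<\rho$ | $\alpha>\rho$ |
|---|---|---|
| Independent log-concave (Diakonikolas et al., 2021) | at most $\mathrm{poly}(n)$ | at most $\mathrm{poly}(n)$ |
| Jointly log-concave (this paper) | at least $e^{\Omega(n)}$ | $O(1)$ |

We do not determine the numerical value of $\rho$, nor the behavior at $\alpha=\rho$. The constant in Result 1 is large: our bound is triply exponential in $\widetilde O(1/(\alpha-\rho))$.

### 1.3. Related Work

**Stopping from Samples.** For independent values, one sample gives the optimal factor $2$ against the prophet (Rubinstein et al., 2020). Boundedly many samples approach the optimal factors in several other arrival models (Cristi & Ziliotto, 2024). Result 1 is a statement of this kind for dependent values.

**Dependent Values.** Arbitrary dependence costs a factor $n$ against the prophet (Hill & Kertz, 1992). Better bounds are known for linear correlations (Immorlica et al., 2020), Markov random fields (Livanos et al., 2024) and a common base value (Correa et al., 2026). AmaniHamedani et al. (2026) approximate $\mathrm{OPT}_D$ under arbitrary dependence, given oracles for conditional probabilities and expectations. By Result 2, samples cannot replace such oracles even on log-concave inputs.

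**Techniques.** De et al. (2024) and Nadimpalli (2026) approximate a Gaussian supremum by a few shifted coordinates. Our forecasts have that form, with the added requirement that each be backed by a value that has not yet passed. We use information-constrained couplings (Bai et al., 2023). Lemma 3.3 is a variant of the comparison of information budgets of Zhang (2026, Proposition 2.2), which also interpolates conditional laws. We include a proof and claim no novelty for it. Our lower bound builds on the use of random polytopes in hardness of learning (Klivans et al., 2008), and particularly on the random deletion of caps by Eldan (2011).

**Comparison with (Jin et al., 2024).** For independent values in $[0,1]$, Jin, Kesselheim, Ma and Singla obtain additive error $\varepsilon$ from $O(\varepsilon^{-2})$ samples. For dependent values, they note that the optimal strategy is not learnable in general, and compete with the best fixed sequence of thresholds. We keep the fully adaptive benchmark and identify the ratio at which it becomes learnable for log-concave inputs.

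## 2. The Prophet Constant

This section proves Result 3 and a moment bound used later. We use the following facts (Prékopa, 1973). Log-concavity is preserved by marginals, convolutions, invertible affine maps and conditioning on convex sets. Moreover, a log-concave $D$ satisfies
$$D(\lambda A+(1-\lambda)B)\ge D(A)^\lambda D(B)^{1-\lambda}$$
for closed sets $A,B$ and $\lambda\in(0,1)$.

**Theorem 2.1.** *We have $\pi^2/6\le\rho\le3$. Moreover, $\mathbf E[M(X)^2]\le16\,\mathrm{MAX}_D^2$ for every $D\in\mathcal C_n$.*

*Proof.* Let $p(t)=\Pr[M\ge t]$ and $v=\sup_t t\,p(t)$. Accepting the first value that is at least $t$ gains at least $t\,p(t)$, so $v\le\mathrm{OPT}_D$.

Apply Prékopa's inequality with $A=\{M\ge t\}$ and $B=[0,\infty)^n$. This gives $p(\lambda t)\ge p(t)^\lambda$, the "increasing failure rate average" property of reliability theory. Since $p(ev)\le1/e$, it follows that $p(t)\le e^{-t/(ev)}$ for $t\ge ev$. For smaller $t$, use $p(t)\le\min(1,v/t)$. Integrating,
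$$\mathbf E[M]\le v+v+v,\qquad \mathbf E[M^2]\le(6e-1)v^2\le16v^2.$$

For the lower bound, let $S_j$ be the $j$-th arrival time of a rate-one Poisson process $N(\cdot)$. Present the values
$$S_n/n,\ \ S_{n-1}/(n-1),\ \dots,\ S_1.$$
They are an invertible linear image of independent exponentials, so their law is in $\mathcal C_n$. By exchangeability they form a martingale, so $\mathrm{OPT}_D=1$.

We have $M>x$ exactly when the walk $N(jx)-j$ reaches $-1$ by step $n$. Its steps are i.i.d. integers that are at least $-1$. By the hitting time theorem (van der Hofstad & Keane, 2008), it first reaches $-1$ at step $j$ with probability $\frac1j\Pr[N(jx)=j-1]$. Hence
$$\mathrm{MAX}_D=\sum_{j\le n}\frac1j\int_0^\infty e^{-jx}\frac{(jx)^{j-1}}{(j-1)!}\,dx=\sum_{j\le n}\frac1{j^2}.\qquad\square$$

## 3. Learning above the Threshold

This section proves Result 1. Subsection 3.1 gives a comparison lemma, Subsection 3.2 uses it to build the forecasts, and Subsection 3.3 describes the learner.

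**Theorem 3.1.** *Let $\varepsilon,\delta\in(0,1/10]$. Algorithm 1 draws a number of samples depending only on $\varepsilon$ and $\delta$, and runs in time $O_{\varepsilon,\delta}(n)$. For every $D\in\mathcal C_n$, with probability at least $1-\delta$, its output satisfies*
$$\mathrm{gain}(\mathcal A;D)\ge(1/\rho-39\varepsilon)\,\mathrm{MAX}_D.$$

The algorithm is scale invariant, so we normalize $\mathrm{MAX}_D=1$. By Theorem 2.1 and Cauchy–Schwarz, whenever $X\sim D$ and $\mathcal E$ is an event,
$$\mathbf E[M(X)\mathbf 1_{\mathcal E}]\le4\sqrt{\Pr[\mathcal E]}.\tag{1}$$

### 3.1. Couplings with Bounded Information

For a distribution $\nu$ on $[0,\infty)^n$ and a distribution $\sigma$ on $[n]$, define
$$W_{\nu,\sigma}(r)=\sup\{\mathbf E[X_J]:X\sim\nu,\ J\sim\sigma,\ I(X;J)\le r\},$$
where $I$ is mutual information. Let $G_{\nu,\sigma}(r)=W_{\nu,\sigma}(\infty)-W_{\nu,\sigma}(r)$. This function is non-negative, non-increasing, and zero for $r\ge\ln n$. If $P_j$ is the law of $X$ given $J=j$, the chain rule gives
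$$\sum_j\sigma(j)\,\mathrm{KL}(P_j\|D)=I(X;J)+\mathrm{KL}(\nu\|D).\tag{2}$$

**Fact 3.2** (Displacement Convexity; McCann, 1997). *Let $D$ be log-concave, and let $P^0,P^1$ have finite second moments and finite divergence from $D$. They have a coupling $(X^0,X^1)$ such that the law $P$ of $(X^0+X^1)/2$ satisfies $\mathrm{KL}(P\|D)\le\frac12\mathrm{KL}(P^0\|D)+\frac12\mathrm{KL}(P^1\|D)$.*

**Lemma 3.3.** *Let $L>0$, and let $\nu_0,\nu_1\le e^LD$ be probability measures. For every $\sigma$,*
$$G_{\nu_1,\sigma}(L+2L/\varepsilon)\le\frac{1+\varepsilon}{1-\varepsilon}\,G_{\nu_0,\sigma}(L).$$

*Proof.* Write $W_u,G_u$ for the functions of $(\nu_u,\sigma)$, where $u\in\{0,1\}$. Put $h=L/\varepsilon$ and fix $a\ge0$. Take couplings $(X^0,J)$ and $(X^1,J)$ that are feasible for $W_0(a)$ and $W_1(a+2h)$.

Given $J=j$, both conditional laws have bounded density with respect to $D$. Couple them by Fact 3.2 and let $Z=(X^0+X^1)/2$. Applying (2) to $X^0$, $X^1$ and $Z$ gives $I(Z;J)\le a+h+L$.

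Now draw $J'$ from the law of $J$ given $Z$, conditionally independently of $(X^0,X^1)$. Then $J'\sim\sigma$, and $I(X^u;J')\le I(Z;J)$ by data processing. Also,
$$\mathbf E[X^0_J+X^1_J]=2\mathbf E[Z_J]=2\mathbf E[Z_{J'}]=\mathbf E[X^0_{J'}+X^1_{J'}].$$
Therefore $W_0(a)+W_1(a+2h)\le W_0(a+h+L)+W_1(a+h+L)$. Equivalently,
$$G_1(a+h+L)-G_1(a+2h)\le G_0(a)-G_0(a+h+L).$$
Integrating over $a\ge L$ yields
$$\int_{h+2L}^{2h+L}G_1\le\int_L^{h+2L}G_0.$$
By monotonicity, $(h-L)\,G_1(2h+L)\le(h+L)\,G_0(L)$. $\square$

### 3.2. Forecasting from Few Positions

Let $\pi$ be the law of the position of the maximum under $D$. For $\eta\in(0,1/2]$, define
$$\Delta_i(x)=\max_{j\ge i}x_j-x_i,\qquad c_i(\eta)=\min\{c:D(\Delta_i\le c)\ge\eta\},$$
and let $\bar c(\eta)=\sum_i\pi(i)c_i(\eta)$. Markov's inequality gives $c_i(\eta)\in[0,2]$.

We regard $X_i+c_i(\eta)$ as a forecast made at time $i$. Except with probability $\eta$, a value at least this large is still available. The key lemma says that these shifts pay for everything lost by selecting with bounded information.

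**Lemma 3.4.** *Let $k=\lceil1/(\varepsilon\eta)\rceil$ and $R(\eta)=3\varepsilon^{-1}\ln k$. There is a coupling $(X,J)$ of $D$ and $\pi$ with $I(X;J)\le R(\eta)$ and*
$$\mathbf E[X_J]+\bar c(\eta)\ge1-6\varepsilon.$$

*Proof.* Put $L=\ln k$. Let $q:(0,1)\to[n]$ be the non-decreasing quantile function of $\pi$. Let $U$ be uniform on $(0,1)$ and $J=q(U)$. Split $(0,1)$ into $k$ equal intervals, and let $B\in[k]$ be the index of the one containing $U$. Let $\pi_b$ be the law of $J$ given $B=b$, and let $M_b(x)$ be the largest $x_j$ with $\pi_b(j)>0$. We couple $U$ with a vector in two ways.

*First coupling.* Given $U$, draw $X$ from $D$ conditioned on $\Delta_J\le c_J(\eta)$. The law of $(X,U)$ is then at most $\eta^{-1}$ times the product of $D$ and Lebesgue measure.

For fixed $x$, the function $g_x(u)=\max_{j\ge q(u)}x_j$ is non-increasing, with values in $[0,M(x)]$. Its oscillations on the $k$ intervals therefore sum to at most $M(x)$. For $u$ in interval $b$, the difference $M_b(x)-g_x(u)$ is at most the oscillation on that interval. Hence
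$$\mathbf E[M_B(X)-g_X(U)]\le\frac1{\eta k}\le\varepsilon.$$
Since $g_X(U)\le X_J+c_J(\eta)$, we obtain $\mathbf E[M_B(X)-X_J]\le\bar c(\eta)+\varepsilon$.

Let $\nu_b$ be the law of $X$ given $B=b$. Then $\nu_b\le e^LD$, and by (2) the information between $X$ and $J$ given $B=b$ is at most $\ln(1/\eta)\le L$. Thus
$$\mathbf E[X_J\mid B=b]\le W_{\nu_b,\pi_b}(L),\qquad \mathbf E[M_b(X)\mid B=b]\ge W_{\nu_b,\pi_b}(\infty).$$
Averaging over $b$,
$$\frac1k\sum_bG_{\nu_b,\pi_b}(L)\le\bar c(\eta)+\varepsilon.\tag{3}$$

*Second coupling.* Given $U$, draw $X$ from $D$ conditioned on having its maximum at position $J$. Now $X\sim D$, so its law $\mu_b$ given $B=b$ satisfies $\mu_b\le kD=e^LD$. Moreover, $\frac1k\sum_bW_{\mu_b,\pi_b}(\infty)\ge\mathbf E[X_J]=1$. Lemma 3.3 and (3) give
$$\frac1k\sum_bW_{\mu_b,\pi_b}(L+2L/\varepsilon)\ge1-\frac{1+\varepsilon}{1-\varepsilon}\big(\bar c(\eta)+\varepsilon\big)>1-\bar c(\eta)-6\varepsilon.$$

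Choose a nearly optimal coupling for each term on the left, and mix them uniformly over $b$. The mixture couples $D$ with $\pi$ and has the required value. Finally,
$$I(X;J)\le I(X;B)+I(X;J\mid B)\le2L+2L/\varepsilon\le R(\eta).\qquad\square$$

Bounded information lets us replace $J$ by one of boundedly many independent draws from $\pi$.

**Lemma 3.5.** *There is $N^*=N^*(\varepsilon)$ with the following property. For every $D$, there are $N\le N^*$ and $c_1,\dots,c_n\in[0,2]$ such that the set $S$ of $N$ independent draws from $\pi$ satisfies:*

1. *For every outcome of $S$, the event $\mathcal B=\{\exists i\in S:\Delta_i(X)<c_i\}$ has $D$-probability at most $\varepsilon^2$.*
2. *With probability at least $1/2$ over $S$,*
$$\Phi(S):=\mathbf E_{X\sim D}\Big[\max_{i\in S}(X_i+c_i)\Big]\ge1-27\varepsilon.$$

*Proof.* Set $\eta_0=1/2$, and recursively
$$K_t=e^{(R(\eta_t)+1)/\varepsilon^2},\qquad N_t=\lceil K_t/\varepsilon\rceil,\qquad\eta_{t+1}=\varepsilon^2/N_t\le\eta_t.$$
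Let $N^*$ be the largest $N_t$ with $t<\lceil2/\varepsilon\rceil$. The numbers $\bar c(\eta_t)\in[0,2]$ are non-increasing, so some such $t$ has $\bar c(\eta_{t+1})\ge\bar c(\eta_t)-\varepsilon$. Take $N=N_t$, $K=K_t$ and $c_i=c_i(\eta_{t+1})$. Item 1 is then a union bound.

Let $(X,J)$ be the coupling of Lemma 3.4 for $\eta_t$, so that $\mathbf E[X_J+c_J]\ge1-7\varepsilon$. Let $w(x,j)$ be its density with respect to $D\otimes\pi$. The variable $\ln w(X,J)$ has mean at most $R(\eta_t)$, and its negative part has mean at most $1/e$. Hence $\Pr[w(X,J)>K]\le\varepsilon^2$. By (1),
$$\mathbf E\big[(X_J+c_J)\mathbf 1\{w(X,J)\le K\}\big]\ge1-12\varepsilon.$$

We now use rejection sampling. Fix $x$, draw $N$ indices from $\pi$, and independently mark each draw $j$ with probability $w(x,j)\mathbf 1\{w(x,j)\le K\}/K$. Overall, each draw is marked with probability at most $1/K$. So a first marked draw exists and equals $j$ with probability at least
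$$\big(1-(1-1/K)^N\big)\,\pi(j)\,w(x,j)\,\mathbf 1\{w(x,j)\le K\}.$$
The first factor is at least $1-\varepsilon$. It follows that $\mathbf E[\Phi(S)]\ge1-13\varepsilon$.

Outside $\mathcal B$, every forecast $X_i+c_i$ with $i\in S$ is at most $M(X)$. Thus $\Phi(S)\le1+2\varepsilon^2\le1+\varepsilon$ always. Markov's inequality for $1+\varepsilon-\Phi(S)$ proves Item 2. $\square$

### 3.3. The Learner

Let $S^*\subseteq[n]$, and let $\Gamma\subset[0,\infty)$ be a finite grid containing $0$. Write $\lfloor x\rfloor_\Gamma$ for the largest grid point that is at most $\max(x,0)$.

A *grid strategy* is a deterministic strategy of the following form. At each time $i\in S^*$, based on the values $\lfloor X_j\rfloor_\Gamma$ with $j\in S^*$ and $j\le i$, it either waits or commits to a threshold $T\in\Gamma$. Once committed, it accepts the first of $X_i,X_{i+1},\dots,X_n$ that is at least $T$. The number of grid strategies is bounded in terms of $|S^*|$ and $|\Gamma|$.

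**Algorithm 1** Learning a Grid Strategy

1. Let $\hat v$ be the average of $M$ over $\lceil192/\delta\rceil$ samples.
2. Draw $N^*\lceil\log_2(3/\delta)\rceil$ samples. Let $S^*$ be the set of positions of their maxima.
3. Let $\Gamma$ consist of the multiples of $\hat v\varepsilon^3/(2N^*)$ in $[0,2\hat v/\varepsilon^2]$.
4. Let $\Pi$ be the set of grid strategies. Estimate their gains by median of means, using $O(\varepsilon^{-2}\log(|\Pi|/\delta))$ fresh samples.
5. **Return** the strategy with the largest estimate.

*Proof of Theorem 3.1.* The sample and time bounds are immediate. Each of the following fails with probability at most $\delta/3$:

- $\hat v\in[1/2,2]$, by Chebyshev's inequality.
- $S^*$ contains a set $S$ of size at most $N^*$ satisfying both items of Lemma 3.5.
- All estimates in Step 4 are within $\varepsilon$, since every reward has variance at most $16$.

Assume all three hold. It suffices to find a grid strategy with gain at least $1/\rho-37\varepsilon$. Note that rounding loses at most $\varepsilon^3/N^*$ on $[0,\varepsilon^{-2}]$.

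For $i\in S$, let $V_i=X_i+c_i+\varepsilon U_i$, where the $U_i$ are independent and uniform on $[0,1]$. The law of $V$, listed in order of time, belongs to $\mathcal C_{|S|}$. By the definition of $\rho$, it has a stopping rule $\tau$ with
$$\mathbf E[V_\tau]\ge\Phi(S)/\rho\ge1/\rho-27\varepsilon.$$

Our strategy runs $\tau$ on the values $V'_i=\lfloor X_i\rfloor_\Gamma+c_i+\varepsilon U'_i$, with its own uniform noise $U'$. If $\tau$ stops at $i$, the strategy commits to $T=\lfloor V'_i-\varepsilon\rfloor_\Gamma$.

Given $X$ with $M(X)\le\varepsilon^{-2}$, the laws of $V$ and $V'$ are within total variation $|S|\varepsilon^2/N^*\le\varepsilon^2$. Couple them optimally given $X$. Let $\mathcal G$ be the event that $M(X)\le\varepsilon^{-2}$, that $V=V'$, and that $\mathcal B$ does not occur. Then $\Pr[\mathcal G^c]\le3\varepsilon^2$. On $\mathcal G$,
$$V_\tau-2\varepsilon\le T\le X_\tau+c_\tau\le\max_{j\ge\tau}X_j,$$
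so the strategy collects at least $V_\tau-2\varepsilon$. Since $V_\tau\le M(X)+3$, inequality (1) gives $\mathbf E[V_\tau\mathbf 1_{\mathcal G^c}]\le8\varepsilon$.

The gain is therefore at least $1/\rho-37\varepsilon$. The noise $U'$ is independent of $X$, and fixing a suitable value of it gives a grid strategy with at least this gain. $\square$

## 4. Sample Complexity Lower Bound

This section proves Result 2. We construct a random log-concave distribution, bound the learner's gain, and then show that the informed gambler can decode the future.

**Theorem 4.1.** *For every $\alpha\in[1,\rho)$, there is $c_\alpha>0$ such that $s_n(\alpha)\ge e^{c_\alpha n}$ for all large $n$.*

*Proof.* Choose $d$ and $Q\in\mathcal C_d$ with $\mathrm{MAX}_Q>\alpha\,\mathrm{OPT}_Q$. Conditioning on a large enough cube preserves this inequality, so after rescaling we may assume that $Q$ is supported on $[0,1]^d$. Fix $\gamma\in(0,1)$ with
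$$\mathrm{MAX}_Q-5\gamma>\alpha\,(\mathrm{OPT}_Q+3\gamma).\tag{4}$$
Let $B$ be a large integer depending only on $d$ and $\gamma$. Put $\kappa=B^{-2/3}$ and $m=\lfloor(n-d)/B\rfloor$. This makes $B\kappa^2$ small and $B\kappa$ large. Asymptotic notation refers to $m\to\infty$.

**The construction.** Let $P$ be the law of $w=(z^1,\dots,z^B,y)$, where each $z^b$ is uniform on the unit ball of $\mathbb R^m$, $y\sim Q$, and all are independent. The gambler first sees the values $\gamma(1+z^b_i)/2\in[0,\gamma]$, and then $y_1,\dots,y_d$. To reach length $n$, we prepend fewer than $B$ independent uniform values on $[0,\gamma]$, which play no further role.

A *constraint* is a tuple $(b,\theta,j,\sigma)\in[B]\times S^{m-1}\times[d]\times\{\pm1\}$. It *cuts* $w$ if
$$\langle\theta,z^b\rangle>\frac45+\frac{\kappa\sigma y_j}{m}.$$
For each $(b,j,\sigma)$ independently, draw a Poisson process of uniform directions $\theta$ with total intensity
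$$\lambda=\frac m{a_m}\Big(\frac{25}9\Big)^{(m-3)/2},$$
where $a_m(1-s^2)^{(m-3)/2}$ is the density of $\theta_1$. Let $\omega$ be the resulting set of constraints.

The set $K_\omega$ of uncut points is convex. For large $m$, it contains every $w$ in the support of $P$ with $\max_b|z^b|\le3/4$. Hence $Z_\omega=P(K_\omega)>0$, and $D_\omega=P(\cdot\mid K_\omega)$ defines an instance in $\mathcal C_n$.

Let $F(z,t)=\lambda\Pr_\theta[\langle\theta,z\rangle>4/5+t/m]$.

**Claim 4.2.** *There are absolute constants $c,C>0$ such that, for large $m$, $|z|\le1$ and $|t|\le2$, we have $F\le C$ and $|\partial_t^2F|\le C$. If also $|z|\ge1-1/m$, then $-\partial_tF\ge c$.*

*Proof.* Put $r=|z|$ and $s=4/5+t/m$. We may assume $r>3/4$, since otherwise $F=0$ for all $t\ge-2$. For such $t$,
$$-\partial_tF=\frac1r\,u^{(m-3)/2},\qquad u=\frac{25}9\Big(1-\frac{s^2}{r^2}\Big)_+\le e^{-40t/(9m)}.$$
Integrating over $[-2,\infty)$ bounds $F$. Differentiating, with $|\partial_tu|=O(1/m)$, bounds $\partial_t^2F$. If $r\ge1-1/m$ and $|t|\le2$, then $u\ge1-O(1/m)$, which gives the last bound. $\square$

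**The averaged distribution is almost a product.** A point $w$ survives with probability
$$q(w)=\exp\Big(-\sum_{b,j,\sigma}F(z^b,\kappa\sigma y_j)\Big).$$
Let $\bar Z=\int q\,dP=\mathbf E[Z_\omega]\ge e^{-2CdB}$, and let $\bar D$ have density $q/\bar Z$ with respect to $P$.

The first-order terms for $\sigma=\pm1$ cancel, so Claim 4.2 gives
$$\Big|\ln q(w)+2d\sum_bF(z^b,0)\Big|\le CdB\kappa^2=CdB^{-1/3}.$$
Let $D^\otimes$ be the product law under which $y\sim Q$ and each $z^b$ has density proportional to $e^{-2dF(z^b,0)}$ on the ball. For large $B$,
$$\bar D\le(1+\gamma)D^\otimes.\tag{5}$$
Under $D^\otimes$, the prefix is independent of $y$ and is worth at most $\gamma$. All rewards lie in $[0,1]$, so every strategy satisfies
$$\mathrm{gain}(\mathcal A;\bar D)\le\mathrm{OPT}_Q+2\gamma.\tag{6}$$

**The learner sees only the averaged distribution.** Put $\beta=Be^{-m/128}$.

**Claim 4.3.** *We have $\mathbf{Var}[Z_\omega]\le\beta$. If we draw $\omega$ and then $k$ independent points from $D_\omega$, their joint law is within total variation $k^2\beta/\bar Z$ of $\bar D^k$.*

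*Proof.* Call $w$ and $w'$ *close* if $\langle z^b,z'^b\rangle>1/8$ for some $b$. If one constraint cuts both points, then $|z^b+z'^b|>3/2$ for its block $b$, so they are close. The cap bound $\Pr[\theta_1>t]\le e^{-mt^2/2}$ (Ball, 1997) shows that the points close to any given point have $P$-measure at most $\beta$. Two points that are not close survive independently, which bounds the variance.

Fix $w_1,\dots,w_k$, and let $\mathcal E$ be the event that all of them survive. Intensity is subadditive, so $\Pr[\mathcal E]\ge\prod_iq(w_i)$. Given $\mathcal E$, a point $w$ close to none of them still survives with probability $q(w)$. Thus $\mathbf E[Z_\omega\mid\mathcal E]\le\bar Z+k\beta$. By Jensen's inequality, the joint density with respect to $P^k$ is
$$\Pr[\mathcal E]\;\mathbf E[Z_\omega^{-k}\mid\mathcal E]\ge\frac{\prod_iq(w_i)}{(\bar Z+k\beta)^k}\ge\Big(1-\frac{k^2\beta}{\bar Z}\Big)\prod_i\frac{q(w_i)}{\bar Z}.\qquad\square$$

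Consider a learner that draws $k\le e^{m/300}$ samples and outputs $\mathcal A$. Let $a(w)\in[0,1]$ be the expected reward of $\mathcal A$ on input $w$, and let $\bar a=\mathrm{gain}(\mathcal A;\bar D)$. With two further points $w,w'$ drawn from $D_\omega$,
$$\mathbf E\big[(\mathrm{gain}(\mathcal A;D_\omega)-\bar a)^2\big]=\mathbf E\big[(a(w)-\bar a)(a(w')-\bar a)\big].$$
The right side would vanish if all $k+2$ points were independent draws from $\bar D$. By Claim 4.3, it is at most $2(k+2)^2\beta/\bar Z=o(1)$.

The same argument applies to the fixed function $a(w)=M(y)$. Using (5) and (6), we conclude that with probability $1-o(1)$,
$$\mathrm{gain}(\mathcal A;D_\omega)\le\mathrm{OPT}_Q+3\gamma,\qquad\mathbf E_{D_\omega}[M(y)]\ge\mathrm{MAX}_Q-2\gamma.\tag{7}$$

**The informed gambler decodes the prefix.** Knowing $\omega$ and $z=(z^1,\dots,z^B)$, the gambler can compute the set of $y'\in[0,1]^d$ for which $(z,y')$ is uncut. This set is a box containing $y$. Call $(\omega,w)$ *ambiguous* if the box contains some $y'$ with $\|y'-y\|_\infty>\gamma$.

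**Claim 4.4.** *Draw $\omega$ and then $w\sim D_\omega$. For large $B$ and then large $m$, the pair is ambiguous with probability at most $\gamma/10$.*

*Proof.* Consider instead the planted law: draw $w\sim\bar D$, and then draw $\omega$ conditioned on not cutting $w$. Relative to independent draws of $\omega$ and $w\sim P$, the two laws have densities $\mathbf 1\{w\in K_\omega\}/Z_\omega$ and $\mathbf 1\{w\in K_\omega\}/\bar Z$. Their total variation distance is $\frac12\mathbf E|1-Z_\omega/\bar Z|$, which is $o(1)$ by Claim 4.3.

Under the planted law, given $w$, the set $\omega$ is the Poisson process restricted to constraints that do not cut $w$. Fix $j$ and $\sigma$, and consider the constraints $(b,\theta,j,\sigma)$ with
$$\frac45+\frac{\kappa(\sigma y_j-\gamma)}m<\langle\theta,z^b\rangle\le\frac45+\frac{\kappa\sigma y_j}m.$$
None of them cuts $w$, and each cuts every $(z,y')$ with $\sigma y'_j<\sigma y_j-\gamma$. By Claim 4.2, their number is Poisson with mean at least $c\kappa\gamma H$, where $H=|\{b:|z^b|\ge1-1/m\}|$.

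Under $D^\otimes$, the variable $H$ is binomial with $B$ trials and success probability at least $p_0=\frac12e^{-2Cd}$. By (5) and a union bound over $(j,\sigma)$, the planted probability of ambiguity is at most
$$2d\,\mathbf E_{\bar D}\big[e^{-c\kappa\gamma H}\big]\le4d\exp\big(-Bp_0(1-e^{-c\kappa\gamma})\big).$$
Since $B\kappa=B^{1/3}$, this is below $\gamma/20$ for large $B$, uniformly in $m$. $\square$

By Markov's inequality, with probability at least $9/10$ over $\omega$, ambiguity has $D_\omega$-probability at most $\gamma$. Let the gambler compute the center of the box and accept the position at which that center is largest. Unless the pair is ambiguous, this earns at least $M(y)-2\gamma$.

Combining this with (7) and (4), with probability at least $9/10-o(1)$,
$$\mathrm{OPT}_{D_\omega}\ge\mathrm{MAX}_Q-5\gamma>\alpha\,\mathrm{gain}(\mathcal A;D_\omega).$$
Hence, for some fixed $\omega$, the learner fails with probability greater than $1/3$. So $s_n(\alpha)>e^{m/300}$ for large $n$, and $m=\Omega_\alpha(n)$. $\square$
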